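\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\Rin}{\mathcal R^{\mathrm{in}}_{\lambda,\gamma}}
\newcommand{\lin}{\ell^{\mathrm{in}}_{\lambda,\gamma}}
\newcommand{\Rout}{\mathcal R^{\mathrm{out}}}
\newcommand{\CG}{\mathrm{CG}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\SNR}{\mathrm{SNR}}
\renewcommand{\le}{\leqslant}
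\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\scapro}[2]{\langle}{\rangle}{#1,#2}

\begin{document}

\title{Krylov regularisation paths dominate\\ linear gradient methods in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On every least squares problem, conjugate gradients reduce the objective at least as fast as any other gradient method. We prove a counterpart for the prediction risk, in which their role is taken by conjugate residuals (MINRES). For every design and every signal, an explicit point on the conjugate residual path attains, up to a constant factor, the risk of gradient flow, of ridge regression or of any stable and regular gradient method with arbitrary step sizes and momentum. The constant depends only on the regularity of the competitor, and $2m$ iterations suffice against an $m$-step competitor. The proof rests on a new extremal property: a conjugate gradient iterate has a residual no larger than that of any gradient descent schedule with half its total step size. For conjugate gradients themselves the risk comparison fails, but after removal of the small Ritz values they dominate all polynomial low-pass filters of half their degree. Finally, a shifted conjugate residual path dominates gradient descent, ridge regression and minimum-norm interpolation out of sample, for every feature covariance and at bounded signal-to-noise ratio.
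\end{abstract}

\section{Introduction}

The method of conjugate gradients (CG) is optimal in an unusually strong sense. On each single least squares problem, $m$ of its steps reduce the objective at least as much as $m$ steps of any other gradient method, however well that method is tuned. In statistics the objective is only a proxy: iterations are stopped early in order to regularise, and the quantity of interest is the prediction risk. We ask whether the optimality survives this change of criterion. Is there one Krylov method whose regularisation path contains, on every instance, an estimator about as good as the output of any competing gradient method, and which reaches it in about the same number of steps?

We work with i.i.d.\ observations $(x_i,y_i)\in\R^p\times\R$, $i=1,\dots,n$, from the linear model
\[
 y=X\beta^*+\varepsilon,\qquad \E[\varepsilon_i\,|\,x_i]=0,\quad \operatorname{Var}(\varepsilon_i\,|\,x_i)=\sigma^2>0,
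\]
where $X$ has rows $x_i^\top$ and $p$ may exceed $n$. The iterative methods start at zero and are applied to the ridge criterion
\begin{equation}\label{EqCrit}
 \mathcal E_\lambda(\beta)\coloneqq\tfrac1{2n}\norm{y-X\beta}^2+\tfrac\lambda2\norm\beta^2,\qquad\lambda\ge0.
\end{equation}

A first step towards our question was taken by \citet{HRS}, who build on \citet{Nem} and \citet{HR}. They bound the in-sample risk of CG, at a data-dependent index, by $25.9(1+C_{t,\lambda})$ times the risk of gradient flow (GF) at any time $t$ that is not too small. The quantity $C_{t,\lambda}$ depends on the empirical spectrum and grows polynomially in $p$ when the eigenvalues decay slowly. Their comparison covers GF and, through it, ridge regression (RR). It does not bound the number of iterations, and it transfers to the out-of-sample risk in a penalised norm when the effective rank is small compared with $n$.

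We obtain a positive answer by a small change of algorithm. The conjugate residual (CR) method of \citet{Sti} searches the same Krylov spaces as CG at the same cost, but minimises $\norm{\nabla\mathcal E_\lambda}$ in place of $\mathcal E_\lambda$. Our main result, Theorem~\ref{ThmMain}, states that
\begin{equation}\label{EqIntro}
 \text{risk of CR at an explicit index }\tau\le2m\quad\le\quad206\,\kappa^{-2}\cdot\text{risk of an $m$-step gradient method}
\end{equation}
for every design and every signal. The competitor may use arbitrary positive step sizes and non-negative momentum, even chosen with knowledge of $\beta^*$, as long as its output is stable. The number $\kappa$ measures how well it fits the leading principal components. Some condition of this kind is necessary, and $\kappa\ge1/2$ holds for GF, RR, ordinary gradient descent (GD) and a classical accelerated scheme.

The obstacle in proving \eqref{EqIntro} is that a competitor can place the zeros of its residual polynomial exactly where the signal lies. Its bias can then be far below that of GF, which is all that Nemirovskii's inequality controls. We overcome this with Theorem~\ref{ThmExtremal}, a deterministic result of independent interest. It says that CG is optimal not only for a given number of steps, but also, up to a sharp factor two, for a given \emph{sum of step sizes}.

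CG itself does not satisfy \eqref{EqIntro}, see Section~\ref{SecIll}. Theorem~\ref{ThmTrunc} shows that discarding its small Ritz values repairs this, and that the competitor may then be any polynomial low-pass filter. Theorem~\ref{ThmOut} gives the comparison for the unpenalised out-of-sample risk, with no condition on $p$ or on the feature covariance. It thus covers the benign overfitting regime, which \citet{HRS} name as a direction for further research.

The regularising effect of CR under deterministic noise is classical \citep{Han}, and \citet{BK} derive minimax rates for its kernel version. Instance-wise comparisons have mostly concerned linear estimators. RR is dominated in sample by principal component regression (PCR) \citep{Dhi}, by GF \citep{AKT} and by a momentum flow \citep{WZF}. Out of sample, \citet{Wu} show that GD dominates RR, and \citet{Kim} show that PCR dominates all monotone filters under Gaussian design. None of these results matches the computational cost of the competitor. \citet{LGH} come close to the best risk in a Krylov space by minimising a leave-one-out criterion. They work under proportional asymptotics with a fixed or slowly growing number of steps, and their procedure costs as much as a singular value decomposition. Our bounds lose a constant factor, but are non-asymptotic and concern standard solvers.

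Section~\ref{SecPrelim} introduces the estimators and Section~\ref{SecAnalysis} contains the error analysis. Section~\ref{SecIll} separates the methods in an explicit example, and Section~\ref{SecConcl} discusses the scope of the results.

\section{Gradient methods, conjugate gradients and conjugate residuals}\label{SecPrelim}

We write $\norm\cdot$ for the Euclidean and the spectral norm, $\norm\cdot_{HS}$ for the Frobenius norm and $\spec(A)$ for the set of eigenvalues of $A$. Functions of symmetric matrices are defined by functional calculus, and inverses of singular matrices are Moore--Penrose inverses. Minima and maxima are denoted by $\wedge$ and $\vee$. The relations $\lesssim$ and $\thicksim$ hide constant factors.

With $\Sh=\frac1nX^\top X$ and $\Sh_\lambda=\Sh+\lambda I_p$ we put, as in \citep{HRS},
\[
 y_\lambda=\tfrac1n\Sh_\lambda^{-1/2}X^\top y=\Sh_\lambda^{1/2}\beta_\lambda+\varepsilon_\lambda,\qquad
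 \beta_\lambda=\Sh_\lambda^{-1}\Sh\beta^*,\qquad
 \varepsilon_\lambda=\tfrac1n\Sh_\lambda^{-1/2}X^\top\varepsilon .
\]
A \emph{residual filter} is a continuous function $P:[0,\infty)\to\R$ that is differentiable at zero and satisfies $P(0)=1$. With $g_P(x)\coloneqq(1-P(x))/x$ and $g_P(0)\coloneqq-P'(0)$ it defines the estimator
\[
 \hat\beta^P_\lambda\coloneqq g_P(\Sh_\lambda)\tfrac1nX^\top y=\Sh_\lambda^{-1/2}\big(I_p-P(\Sh_\lambda)\big)y_\lambda .
\]
GF at time $t$ has the filter $e^{-tx}$, RR with penalty $\lambda+1/t$ has the filter $(1+tx)^{-1}$, and GD with step sizes $\eta_1,\dots,\eta_m$ has the filter $\prod_j(1-\eta_jx)$.

Much of the analysis applies to any positive semi-definite matrix $A$ and any vector $v$, and we abbreviate $P(A)v$ to $Pv$. The in-sample results use $(A,v)=(\Sh_\lambda,y_\lambda)$. The gradient descent schedules of total step size at most $t$, including a flow part, form the class
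\[
 \mathcal G_t\coloneqq\Big\{x\mapsto e^{-\eta_0x}\prod_{j=1}^l(1-\eta_jx)\;\Big|\;l\ge0,\ \eta_j\ge0,\ \sum_{j=0}^l\eta_j\le t\Big\}.
\]

\begin{definition}\label{DefFilter}
A residual filter $P$ with $t\coloneqq-P'(0)>0$ is a \emph{gradient filter for $A$ with time $t$} if $\abs P\le1$ on $\spec(A)$ and some $G\in\mathcal G_t$ satisfies $\abs G\le\abs P$ on $[0,\norm A]$. It is \emph{$\kappa$-regular}, $\kappa\in(0,1]$, if
\[
 1-P(x)\ge\kappa(tx\wedge1),\qquad x\in\spec(A).
\]
It is \emph{of order} $m\in\N$ if it is a polynomial of degree at most $m$, or if $P(x)=(1+tx)^{-1}$ and $m^2\ge t\norm A$. Every gradient filter is of order $m=\infty$.
\end{definition}

Each $G\in\mathcal G_t$ satisfies $1-tx\le G(x)\le1$ on $[0,1/t]$. By continuity, a gradient filter therefore satisfies
\begin{equation}\label{EqPlow}
 1-tx\le P(x)\le1\qquad\text{for }x\in\spec(A),\ tx\le1.
\end{equation}

\begin{example}\label{ExFilters}
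The minorant $G$ exists in the following cases.
\begin{enumerate}[(i)]
\item Let $P$ be a non-constant polynomial without zeros in $\{\re z\le0\}$. Then $P(x)=\prod_j(1-\eta_jx)$ with $\re\eta_j>0$, and we take $G(x)=\prod_j(1-x\re\eta_j)$. This covers GD, the heavy ball method and Nesterov's method with arbitrary step sizes $\eta_k>0$ and momentum parameters $c_k\ge0$. Indeed, the ratios $r_k=P_k(z)/P_{k-1}(z)$ of consecutive filters obey $r_0=1$ and, with $w_k=1+c_k(1-1/r_k)$,
\[
 r_{k+1}=w_k-\eta_kz\quad\text{(heavy ball)},\qquad r_{k+1}=(1-\eta_kz)w_k\quad\text{(Nesterov)}.
\]
For $\re z\le0$, the bound $\abs{r_k}\ge1$ gives $\re w_k\ge1$ and then $\abs{r_{k+1}}\ge1$.
\item If $P$ is log-convex, then $P(x)\ge e^{-tx}$. This covers all completely monotone filters, in particular GF and RR.
\item Let $P$ be a convex combination of the GD filters $\prod_{i\le j}(1-\eta_ix)$, $j=0,\dots,m$, with $0<\eta_i\le1/\norm A$. Let the random index $J$ be distributed according to the weights. Chebyshev's inequality for non-negative decreasing functions of $J$ gives on $[0,\norm A]$
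\[
 P(x)=\E\prod_{i=1}^m\big(1-\eta_ix\mathbf 1(J\ge i)\big)\ge\prod_{i=1}^m\big(1-\eta_ix\,\mathbb P(J\ge i)\big)\ge0,
\]
and the product has the same slope at zero as $P$.
\end{enumerate}
Concerning regularity, GF and GD with step sizes at most $1/\norm A$ satisfy $0\le P(x)\le e^{-tx}$ on $\spec(A)$, so that $\kappa=1-e^{-1}$. For RR we have $\kappa=1/2$. A polynomial with only positive zeros is bounded by $e^{-tx}$ up to its first zero. For $\kappa\le1-e^{-1}$, regularity then just asks for $P\le1-\kappa$ at the eigenvalues beyond this zero. An accelerated example is the $\nu$-method with $\nu=1/2$ \citep[Chapter~6]{EHN},
\[
 P(x)=\frac{\sin((2m+1)\phi)}{(2m+1)\sin\phi},\qquad x=\norm A\sin^2\phi,
\]
which has degree $m$, time $t=2m(m+1)/(3\norm A)$ and $\kappa=1/2$.
\end{example}

We turn to the Krylov methods. Let $d$ be the number of distinct positive eigenvalues of $A$ whose eigenspace is not orthogonal to $v$. For $k=0,\dots,d$ the CG and CR polynomials of $(A,v)$ are
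\[
 R^\CG_k\coloneqq\argmin_P\norm{Pv},\qquad R^\CR_k\coloneqq\argmin_P\norm{A^{1/2}Pv},
\]
where $P$ ranges over the polynomials of degree at most $k$ with $P(0)=1$. Thus the CR polynomials of $(A,v)$ are the CG polynomials of $(A,A^{1/2}v)$, and $A^{1/2}R_d^\CR v=0$. Following \citet{HR}, we interpolate both families by $R_{k+\alpha}\coloneqq(1-\alpha)R_k+\alpha R_{k+1}$, $\alpha\in[0,1]$. By \citep[Lemma~4.5]{HR}, for $\theta\in(0,d]$ the polynomial $R_\theta$ has degree $\lceil\theta\rceil$ and only simple positive zeros $\xi_{i,\theta}$. Hence
\[
 R_\theta(x)=\prod_{i=1}^{\lceil\theta\rceil}\Big(1-\frac x{\xi_{i,\theta}}\Big),\qquad
 \rho_\theta\coloneqq-R_\theta'(0)=\sum_{i=1}^{\lceil\theta\rceil}\frac1{\xi_{i,\theta}} .
\]
In other words, $R_\theta$ is a data-dependent GD schedule of total step size $\rho_\theta$. The function $\theta\mapsto\rho_\theta$ is continuous with $\rho_0=0$.

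For $(A,v)=(\Sh_\lambda,y_\lambda)$ these filters define the estimators $\hat\beta^\CG_{\lambda,\theta}$ and $\hat\beta^\CR_{\lambda,\theta}$. Since $\nabla\mathcal E_\lambda(\hat\beta_\lambda^P)=-A^{1/2}Pv$, CR minimises the norm of the gradient. Starting from $\hat\beta^\CR_{\lambda,0}=0$ and $q_0=u_0=\frac1nX^\top y$, its iterates are given by
\begin{equation}\label{EqAlg}
\begin{aligned}
 a_k&=\frac{\scapro{q_k}{Aq_k}}{\norm{Au_k}^2},&\qquad \hat\beta^\CR_{\lambda,k+1}&=\hat\beta^\CR_{\lambda,k}+a_ku_k,\\
 q_{k+1}&=q_k-a_kAu_k,& u_{k+1}&=q_{k+1}+\frac{\scapro{q_{k+1}}{Aq_{k+1}}}{\scapro{q_k}{Aq_k}}u_k .
\end{aligned}
\end{equation}
Each step needs one product with $A$, and $\rho_k^\CR$ follows from the corresponding scalar recursion. In exact arithmetic the iterates agree with those of MINRES for the normal equations and of LSMR \citep{FS}. We shall stop at
\begin{equation}\label{EqTau}
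 \tau_{t,m}\coloneqq\inf\{\theta\in[0,d]\,|\,\rho^\CR_\theta\ge3t\}\wedge2m\wedge d,\qquad t\ge0,\ m\in\N\cup\{\infty\}.
\end{equation}

Finally, let the columns of $V$ be an orthonormal basis of $\operatorname{span}\{q_0,Aq_0,\dots,A^{k-1}q_0\}$ and put $T=V^\top AV$. The eigenvalues of $T$, the Ritz values, lie in $(0,\norm A]$, and the $k$-th CG iterate is $VT^{-1}V^\top q_0$. Dropping the Ritz values up to a threshold $a\ge0$ gives the \emph{truncated CG estimator}
\[
 \hat\beta^{\mathrm{TCG}}_{\lambda,k,a}\coloneqq Vg_a(T)V^\top q_0,\qquad g_a(x)\coloneqq x^{-1}\mathbf 1(x>a).
\]
This is the hybrid method of \citet{OS}. It needs $k$ Lanczos steps and the diagonalisation of a tridiagonal matrix of size at most $k$.

\section{Error analysis}\label{SecAnalysis}

\subsection{Error of linear gradient methods}

For a target $\gamma\in\R^p$ we use the in-sample loss and risk of \citep{HRS},
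\[
 \lin(\hat\beta)\coloneqq\norm{\Sh_\lambda^{1/2}(\hat\beta-\gamma)}^2,\qquad \Rin(\hat\beta)\coloneqq\E[\lin(\hat\beta)\,|\,X].
\]
Targets and competing filters may depend on $X$, $\beta^*$ and $\sigma$, but not on $\varepsilon$. Put $f=\Sh_\lambda^{1/2}\beta_\lambda$ and $h=\Sh_\lambda^{1/2}(\gamma-\beta_\lambda)$. Then $\Sh_\lambda^{1/2}(\hat\beta^P_\lambda-\gamma)=-(Pf+h)+(1-P)\varepsilon_\lambda$. Under the condition
\begin{equation}\label{EqGamma}
 \scapro{Pf}{h}\ge0
\end{equation}
the bias--variance decomposition therefore yields
\begin{equation}\label{EqLinRisk}
 \Rin(\hat\beta^P_\lambda)\ge\norm{Pf}^2+\norm h^2+\E[\norm{(1-P)\varepsilon_\lambda}^2\,|\,X].
\end{equation}
Condition~\eqref{EqGamma} is the analogue of the geometric condition in \citep{HRS}. It is void when $h=0$, in particular for the excess risk ($\gamma=\beta_\lambda$) and for the pure prediction error $\frac1n\norm{X(\hat\beta-\beta^*)}^2$ ($\lambda=0$, $\gamma=\beta^*$). If $P\ge0$ on the spectrum, it also holds for $\gamma=\beta^*$ and for $\gamma=\beta_{\lambda'}$ with $\lambda'\le\lambda$, because then $f$ and $h$ have coordinates of equal sign in an eigenbasis of $\Sh$.

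\subsection{Error of conjugate residuals}

By definition, $R^\CG_k$ beats all polynomials of degree $k$. The next result lets it compete with schedules of arbitrary length.

\begin{theorem}[Optimality for given total step size]\label{ThmExtremal}
For any pair $(A,v)$, any $t>0$ and any $\theta\in[0,d]$ with $\rho^\CG_\theta\ge2t$ we have
\[
 \norm{R^\CG_\theta v}\le\norm{Gv}\qquad\text{for all }G\in\mathcal G_t .
\]
\end{theorem}

\begin{remark}
The case $G(x)=e^{-tx}$ follows from Nemirovskii's inequality in the form of \citep[Proposition~4.6, Lemma~4.7]{HR}. The factor two cannot be lowered. For $A=\diag(1,\epsilon)$, $v=(1,(M/\epsilon)^{1/2})^\top$ and $\epsilon\downarrow0$ we find $\rho_1^\CG\to1+M$ and
\[
 \norm{R_1^\CG v}^2-\norm{e^{-tA}v}^2\to M(2t-M-2)-e^{-2t}.
\]
This is positive for $t=c(1+M)$ with $c>1/2$ and large $M$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{ThmExtremal}]
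As in the proof of the Chebyshev--Markov--Stieltjes inequalities \citep[Section~3.41]{Sze}, we integrate a one-sided polynomial bound by a quadrature rule. The new point is the construction of that bound.

The component of $v$ in the kernel of $A$ contributes equally to both sides, so we assume that it vanishes. Let $\mu$ be the measure on $(0,\infty)$ with $\norm{Pv}^2=\int P^2d\mu$. Write $R_k=R_k^\CG$, $R=R_\theta^\CG$, $\rho=\rho_\theta^\CG$ and $N=\lceil\theta\rceil\ge1$. Let $\xi_1<\dots<\xi_N$ be the zeros of $R$.

\emph{Step 1: quadrature.} Minimality of $R_k$ means that $\int xqR_k\,d\mu=0$ for all polynomials $q$ of degree less than $k$. Hence $\int xqR\,d\mu=0$ for $\deg q\le N-2$. Division by $xR$ shows that the interpolatory rule
\[
 \int Q\,d\mu=w_0Q(0)+\sum_{i=1}^Nw_iQ(\xi_i)
\]
is exact for $\deg Q\le2N-1$. The choice $Q=x(R/(x-\xi_i))^2$ gives $w_i\ge0$ for $i\ge1$, and $Q=R$ gives $w_0=\int R\,d\mu$. Taking $q=g_{R_k}$ above yields $\int R_k^2\,d\mu=\int R_k\,d\mu$. By convexity, $\int R^2d\mu\le\int R\,d\mu=w_0$. It thus suffices to find a polynomial $Q$ with
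\begin{equation}\label{EqQ}
 \deg Q\le2N-1,\qquad Q(0)=1,\qquad Q(\xi_i)\ge0\text{ for all }i,\qquad Q\le G^2\text{ on }[0,\infty).
\end{equation}

\emph{Step 2: a splitting point.} Approximating $e^{-\eta_0x}$ by $(1-\eta_0x/l)^l$, we may assume that $G(x)=\prod_j(1-x/z_j)$ is a finite product with $z_j>0$ and $\sum_j1/z_j\le t$. For $u,a>0$ put
\begin{align*}
 \Delta(u)&\coloneqq\#\{i\,|\,\xi_i\le u\}-\#\{j\,|\,z_j\le u\}-\tfrac12,\\
 F(a)&\coloneqq\int_a^\infty\frac{\Delta(u)}{u^2}\,du=\sum_i\frac1{\xi_i\vee a}-\sum_j\frac1{z_j\vee a}-\frac1{2a}.
\end{align*}
The function $F$ is continuous, tends to $-\infty$ at zero and tends to $0$ at infinity. Since $1/\xi_1\le\rho$, we have $F(\xi_1)\ge\rho-t-\rho/2\ge0$. So $F$ attains a non-negative maximum at some $a\in(0,\infty)$, which we fix. The step function $\Delta$ is right-continuous with values in $\mathbb Z+\frac12$. If $\Delta(a)$ were negative, $F$ would increase to the right of $a$. Hence $2\Delta(a)$ is a positive odd integer.

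\emph{Step 3: the polynomial.} Define
\[
 Q(x)\coloneqq\Big(1-\frac xa\Big)^{2\Delta(a)}\prod_{\xi_i>a}\Big(1-\frac x{\xi_i}\Big)^2\prod_{z_j\le a}\Big(1-\frac x{z_j}\Big)^2 .
\]
By the definition of $\Delta(a)$, its degree is $2N-1$. Moreover $Q(0)=1$, $Q\ge0$ on $[0,a]$, $Q\le0$ on $[a,\infty)$ and $Q(\xi_i)=0$ for $\xi_i>a$. To obtain \eqref{EqQ} it remains to show, for $0\le x<a$, that
\[
 I(x)\coloneqq\sum_{z_j>a}\log\Big(1-\frac x{z_j}\Big)-\sum_{\xi_i>a}\log\Big(1-\frac x{\xi_i}\Big)-\Delta(a)\log\Big(1-\frac xa\Big)\ge0 .
\]
We insert $-\log(1-x/b)=\int_b^\infty\frac{x}{u(u-x)}\,du$ and integrate by parts, using $F(a)-F(u)$ as the primitive of $\Delta(u)/u^2$:
\[
 I(x)=\int_a^\infty\frac{\Delta(u)}{u^2}\,\frac{xu}{u-x}\,du
 =xF(a)+\int_a^\infty\big(F(a)-F(u)\big)\frac{x^2}{(u-x)^2}\,du .
\]
Both terms are non-negative by the choice of $a$.
\end{proof}

We now convert a small residual into a small error. The following bound holds for every realisation of the noise.

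\begin{proposition}\label{PropPath}
Let $v=f+\zeta$ for arbitrary vectors $f,\zeta$. Let $P$ be a gradient filter for $A$ with time $t$ and order $m$, and put $R=R^\CR_{\tau_{t,m}}$. Then
\begin{equation}\label{EqPath}
 \norm{(1-R)v-f}\le5\norm{Pf}+13.4\,\norm{(tA\wedge1)\zeta}
 \qquad\text{and}\qquad\norm{g_Rv}\le13.4\,t\norm v .
\end{equation}
\end{proposition}

\begin{proof}
Write $\tau=\tau_{t,m}$. By continuity $\rho_\tau^\CR\le3t$, with equality if $\tau<2m\wedge d$.

\emph{Step 1: a comparison function.} We claim that some function $H$ satisfies
\begin{equation}\label{EqH}
 \norm{A^{1/2}Rv}\le\norm{A^{1/2}Hv},\qquad \abs{H(x)}\le1\text{ if }tx\le1,\qquad txH(x)^2\le4P(x)^2,
\end{equation}
where $x$ ranges over $\spec(A)$. There are four cases.
\begin{itemize}
\item If $\tau=d$, take $H=0$.
\item If $\rho^\CR_\tau=3t$, take $H(x)=G(x)e^{-tx/2}$ with $G$ from Definition~\ref{DefFilter}. Then $H\in\mathcal G_{3t/2}$, and Theorem~\ref{ThmExtremal} for the pair $(A,A^{1/2}v)$ gives the first inequality. The others follow from $\abs G\le\abs P\le1$ and $txe^{-tx}\le1$.
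\item If $\tau=2m$ and $P$ is a polynomial, take $H(x)=P(x)(1-P(x))/(tx)$. This is a polynomial of degree less than $2m$ with $H(0)=1$, so the first inequality holds by minimality. The others follow from \eqref{EqPlow} for $tx\le1$ and from $\abs{1-P}\le2$ for $tx>1$.
\item If $\tau=2m$ and $P(x)=(1+tx)^{-1}$, consider $J_m(x)=\sin^2(m\phi)/(m\sin\phi)^2$ with $x=\norm A\sin^2\phi$. This is a polynomial of degree $m-1$ with $J_m(0)=1$ and $0\le J_m(x)\le1\wedge\frac{\norm A}{m^2x}\le1\wedge\frac1{tx}$. Take $H=J_m^2$ and use $u(1\wedge u^{-4})\le4(1+u)^{-2}$ for $u>0$.
\end{itemize}

\emph{Step 2: large eigenvalues.} Let $\mathbf 1_<$ and $\mathbf 1_>$ be the indicators of $\{3tx\le1\}$ and $\{3tx>1\}$, and put $\norm u_<=\norm{\mathbf 1_<u}$, $\norm u_>=\norm{\mathbf 1_>u}$. Since $R\in\mathcal G_{3t}$, at eigenvalues with $3tx\le1$ we have
\begin{equation}\label{EqSmall}
 0\le1-3tx\le R\le1,\qquad P\ge\tfrac23,\qquad H^2-R^2\le2(1-R)\le6tx .
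\end{equation}
Together with \eqref{EqH} this gives
\begin{align}
 \norm{Rv}_>^2\le3t\norm{A^{1/2}Rv}_>^2
 &\le3t\big(\norm{A^{1/2}Hv}_>^2+\norm{A^{1/2}Hv}_<^2-\norm{A^{1/2}Rv}_<^2\big)\notag\\
 &\le12\norm{Pv}_>^2+18\norm{tAv}_<^2=\norm{\Phi v}^2,\label{EqKey}
\end{align}
where $\Phi(x)=\sqrt{12}\abs{P(x)}\mathbf 1_>(x)+\sqrt{18}\,tx\mathbf 1_<(x)$. On the spectrum, $\Phi\le\sqrt{12}\abs P$ and $\Phi\le\sqrt{12}(3tx\wedge1)$. Therefore
\[
 \norm{Rv}_>\le\sqrt{12}\big(\norm{Pf}+\norm{(3tA\wedge1)\zeta}\big)\qquad\text{and}\qquad\norm{Rv}_>\le\sqrt{12}\norm v .
\]

\emph{Step 3: error decomposition.} We have
\[
 (1-R)v-f=-\mathbf 1_<Rf+(1-\mathbf 1_<R)\zeta-\mathbf 1_>Rv .
\]
By \eqref{EqSmall}, the first two terms have norms at most $\frac32\norm{Pf}$ and $\norm{(3tA\wedge1)\zeta}$. The first claim follows from $\frac32+\sqrt{12}\le5$ and $3(1+\sqrt{12})\le13.4$. For the second, note that $\abs{g_R}\le3t(1+\mathbf 1_>\abs R)$.
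\end{proof}

Inequality~\eqref{EqKey} explains the choice of algorithm. The weight $A^{1/2}$ in the CR criterion makes a small eigenvalue $x$ enter with the factor $(tx)^2$, which is also its weight in the variance of a linear method. For CG the factor would be $tx$. This discrepancy is the origin of the constant $C_{t,\lambda}$ in \citep{HRS}.

\subsection{Main results}

\begin{theorem}\label{ThmMain}
Let $\lambda\ge0$ and let $P$ be a $\kappa$-regular gradient filter for $\Sh_\lambda$ with time $t$ and order $m\in\N\cup\{\infty\}$. Under Condition~\eqref{EqGamma}, for every design $X$ and every $\beta^*$,
\[
 \Rin\big(\hat\beta^\CR_{\lambda,\tau_{t,m}}\big)\le\frac{206}{\kappa^2}\,\Rin\big(\hat\beta^P_\lambda\big),\qquad\text{where }\tau_{t,m}\le2m .
\]
\end{theorem}

\begin{remark}
The stopping index depends on the competitor only through $t$ and $m$. A single CR iterate thus competes with all step size and momentum schedules sharing these two numbers. The proof only uses that the noise is conditionally centred with finite variance, so it may also be heteroscedastic or correlated.
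\end{remark}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Apply Proposition~\ref{PropPath} with $\zeta=\varepsilon_\lambda$. Regularity and the Cauchy--Schwarz inequality give
\begin{align*}
 \lin\big(\hat\beta^\CR_{\lambda,\tau_{t,m}}\big)&\le\big(5\norm{Pf}+\norm h+13.4\,\kappa^{-1}\norm{(1-P)\varepsilon_\lambda}\big)^2\\
 &\le206\,\kappa^{-2}\big(\norm{Pf}^2+\norm h^2+\norm{(1-P)\varepsilon_\lambda}^2\big).
\end{align*}
Now take conditional expectations and use \eqref{EqLinRisk}.
\end{proof}

Inserting the values of $\kappa$ from Example~\ref{ExFilters}, we obtain the comparisons of \citep{HRS} with numerical constants, for all $t>0$ and with a bound on the number of iterations.

\begin{corollary}
Let $\gamma=\beta^*$ or $\gamma=\beta_{\lambda'}$ with $\lambda'\in[0,\lambda]$. For $t>0$ and $m=\lceil(t\norm{\Sh_\lambda})^{1/2}\rceil\vee1$,
\[
 \Rin\big(\hat\beta^\CR_{\lambda,\tau_{t,\infty}}\big)\le516\,\Rin\big(\hat\beta^{\mathrm{GF}}_{\lambda,t}\big),\qquad
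 \Rin\big(\hat\beta^\CR_{\lambda,\tau_{t,m}}\big)\le824\,\Rin\big(\hat\beta^{\mathrm{RR}}_{\lambda+1/t}\big).
\]
\end{corollary}

\begin{remark}
For GF, and indeed for any gradient filter, about $(t\norm A)^{1/2}$ iterations suffice up to a logarithm. Let $l\in\N$ and use $\tau_{t,m}$ with any $2m\ge3l(t\norm A)^{1/2}$. In the case $\tau=2m$ take $H=J_j^l$ with $j=\lceil3(t\norm A)^{1/2}\rceil$ in the proof of Proposition~\ref{PropPath}. Then $3txH^2\le9^{-l}$ for $3tx>1$, so the first bound in \eqref{EqPath} holds with the additional term $3^{-l}\norm v$.
\end{remark}

\begin{example}
Regularity cannot be dropped. Let $\lambda=0$, $\gamma=\beta^*$, $p=n$ and $\Sh=\diag(1,\dots,1,\frac12)$, with the signal in the last coordinate. The gradient filter $P(x)=(1-2x)^2$ has $P(1)=1$ and risk $\sigma^2/n$. Every CR polynomial satisfies $R_\theta(\frac12)\in[\frac12,1]$ or $R_\theta(1)\le0$. For $\theta\le1$ this holds because $R_\theta$ is affine, and for $\theta>1$ because $R_1(1)\le0=R_2(1)$. So each point of the path either keeps half of the signal as bias or fits all the noise in the first $n-1$ coordinates. As $\norm{\beta^*}\to\infty$, the lower limit of its risk is at least $(n-1)\sigma^2/n$ under any stopping rule.
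\end{example}

For truncated CG no assumption on the zeros of the competitor is needed. Its filter may, for example, be flat at zero and approximate a spectral cut-off. In exchange, the low-pass condition is required on a whole interval and not only at the eigenvalues.

\begin{theorem}\label{ThmTrunc}
Let $P$ be a polynomial of degree at most $m$ with $P(0)=1$ and $\abs P\le1$ on $\spec(\Sh_\lambda)$. Suppose that, for some $a\ge0$ and $\kappa>0$, we have $P\ge\kappa$ on $[0,a]$ and $P\le1-\kappa$ on $(a,\norm{\Sh_\lambda}]$. Then under Condition~\eqref{EqGamma}, for all $k\ge2m$,
\[
 \Rin\big(\hat\beta^{\mathrm{TCG}}_{\lambda,k,a}\big)\le(1+2/\kappa)^2\,\Rin\big(\hat\beta^P_\lambda\big).
\]
If $P$ is non-negative and decreasing on $[0,\norm{\Sh_\lambda}]$, the inequality holds with constant $9$ for $a=\sup\{x\le\norm{\Sh_\lambda}\,|\,P(x)\ge\frac12\}$.
\end{theorem}

\begin{proof}
We have $\abs{g_a-g_P}=\abs{g_P}$ on $(0,a]$ and $\abs{g_a-g_P}=\abs P/x$ beyond $a$. Hence $\abs{g_a-g_P}\le\kappa^{-1}\abs{Pg_P}$ on $(0,\norm A]$, which contains $\spec(T)$. Further, $\norm{A^{1/2}Vc}=\norm{T^{1/2}c}$ for all $c$, and $VQ(T)V^\top q_0=Q(A)q_0$ for all polynomials $Q$ of degree less than $k$. The latter applies to $g_P$ and to $Pg_P$. With $q_0=A^{1/2}v$ we obtain
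\begin{align*}
 \norm{A^{1/2}(\hat\beta^{\mathrm{TCG}}_{\lambda,k,a}-\hat\beta^P_\lambda)}
 &=\norm{T^{1/2}(g_a-g_P)(T)V^\top q_0}\\
 &\le\kappa^{-1}\norm{T^{1/2}(Pg_P)(T)V^\top q_0}=\kappa^{-1}\norm{P(1-P)v}.
\end{align*}
The filter on the right does not depend on the noise. By \eqref{EqLinRisk},
\[
 \E[\norm{P(1-P)v}^2\,|\,X]=\norm{(1-P)Pf}^2+\E[\norm{P(1-P)\varepsilon_\lambda}^2\,|\,X]\le4\Rin(\hat\beta^P_\lambda),
\]
and the factor $4$ can be omitted if $0\le P\le1$. Minkowski's inequality gives both claims, the second with $\kappa=1/2$.
\end{proof}

For $\lambda=0$ and $k\ge d$ truncated CG is PCR, and cutting at the level $1/2$ is the idea of \citet{Dhi}. Theorem~\ref{ThmTrunc} shows that $2m$ Lanczos steps suffice, although no Ritz value need be close to an eigenvalue at that stage.

\subsection{Out-of-sample risk}

From now on let $\lambda=0$ and $\hat\beta^P=\hat\beta^P_0$. With $\Sigma=\E[x_ix_i^\top]$ we consider
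\[
 \Rout(\hat\beta)\coloneqq\E[\norm{\Sigma^{1/2}(\hat\beta-\beta^*)}^2\,|\,X],\qquad\SNR\coloneqq\norm{\Sigma^{1/2}\beta^*}^2/\sigma^2 .
\]
Choose coordinates in which $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$ with decreasing entries. As in \citet{BLLT}, we assume $X=Z\Sigma^{1/2}$, where the entries of $Z$ are independent, centred and $L$-sub-Gaussian with unit variance. Nothing is assumed about $p$ or the $\lambda_j$. In this subsection, constants depend only on $L$.

The many weak directions of an overparametrised design add approximately a multiple of the identity to the Gram matrix $K=\frac1nXX^\top$ \citep{BLLT}. Compensating for this by a negative penalty was studied for RR by \citet{TB} and for GD by \citet{Zha}. We use the same idea, with a shift that needs no tuning. Let $\omega\ge0$ be the smallest eigenvalue of $K$ and put
\[
 A=K-\omega I_n,\qquad v=n^{-1/2}y,\qquad f=n^{-1/2}X\beta^*,\qquad \beta(b)=n^{-1/2}X^\top b\quad(b\in\R^n).
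\]
Then $\hat\beta^P=\beta(g_P(K)v)$. With the CR polynomials $R_\theta$ of this pair $(A,v)$, the \emph{shifted CR estimator} is
\[
 \hat\beta^{\mathrm{SCR}}_\theta\coloneqq\beta\big(g_{R_\theta}(A)v\big),
\]
and $\tau_{t,m}$ is defined by \eqref{EqTau}. It is computed by applying \eqref{EqAlg} to the system $Ab=v$ with the semi-inner product $\scapro\cdot{A\,\cdot}$. If $\omega=0$, in particular if $p<n$, it equals $\hat\beta^\CR_{0,\theta}$.

\begin{theorem}\label{ThmOut}
There is a constant $C=C(L)$ such that the following holds with probability at least $1-Ce^{-n/C}$, simultaneously for all $P$. Let $P$ be a $\kappa$-regular gradient filter for $K$ with time $t$ and order $m$. If $\omega>0$, assume in addition one of the following:
\begin{enumerate}[(a)]
\item $P$ is completely monotone, as for GF and RR;
\item $P$ is a GD filter with step sizes at most $1/\norm K$;
\item $P$ is a polynomial with only positive real zeros and $t\omega\le1/4$.
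\end{enumerate}
Then, with $\tilde t=g_P(\omega)$ and $\tau=\tau_{\tilde t,m}\le2m$,
\[
 \Rout\big(\hat\beta^{\mathrm{SCR}}_0\big)\wedge\Rout\big(\hat\beta^{\mathrm{SCR}}_{\tau}\big)\le C\kappa^{-4}(1+\SNR)\,\Rout\big(\hat\beta^P\big).
\]
\end{theorem}

\begin{remark}
The starting point $\hat\beta_0^{\mathrm{SCR}}=0$ is needed only when the competitor has risk of order at least $\kappa^2\sigma^2$. This device and a dependence on the signal-to-noise ratio also appear in \citep{Wu,Kim}. Here both sides are conditional risks for the same design, and no symmetry assumption is required.
\end{remark}

The proof needs two lemmas. The first expresses the competitor as a filter for $A$. Put $t_*=t\wedge\omega^{-1}$. By \eqref{EqPlow} and regularity,
\begin{equation}\label{Eqg}
 \kappa(t\wedge s^{-1})\le g_P(s)\le2(t\wedge s^{-1})\le2t_*,\qquad s\in\spec(K).
\end{equation}

\begin{lemma}\label{LemShift}
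For $P$ as in Theorem~\ref{ThmOut}, the function $\tilde P(x)\coloneqq1-xg_P(x+\omega)$ is a $(\kappa/4)$-regular gradient filter for $A$ with time $\tilde t\le2t_*$ and order $m$.
\end{lemma}

\begin{proof}
Clearly $-\tilde P'(0)=\tilde t$. By \eqref{Eqg} we have $0<\tilde t\le2t_*$ and, for $x\in\spec(A)$,
\[
 2\ge1-\tilde P(x)\ge\tfrac\kappa2(t_*x\wedge1)\ge\tfrac\kappa4(\tilde tx\wedge1).
\]
Polynomials keep their degree, and the RR filter becomes the RR filter with time $\tilde t\le t$. So the order is preserved, and it remains to find the minorant. This is trivial if $\omega=0$ or $A=0$. Otherwise we use
\[
 \tilde P(x)=P(x+\omega)+\omega g_P(x+\omega).
\]

In case (a), $g_P(s)=-\int_0^1P'(us)\,du$ is completely monotone. Hence so is $\tilde P$, and Example~\ref{ExFilters}(ii) applies.

In cases (b) and (c), write $P=\prod_i(1-\eta_ix)$ with $\eta_i>0$ and let $P_j$ be the product of the first $j$ factors. Then $g_P=\sum_j\eta_jP_{j-1}$. In case (b),
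\[
 P_j(x+\omega)=P_j(\omega)\prod_{i\le j}(1-\tilde\eta_ix),\qquad P_j(\omega)>0,\qquad\tilde\eta_i=(\eta_i^{-1}-\omega)^{-1}\le1/\norm A .
\]
Since $\tilde P(0)=1$, the filter $\tilde P$ is a convex combination as in Example~\ref{ExFilters}(iii).

In case (c), suppose that $\tilde P(z)=0$ with $\re z\le0$. Then $zg_P(z+\omega)=1$ and thus $zP(z+\omega)=-\omega$. Since $\abs{P(z+\omega)}\ge P(\omega)\ge3/4$, we get $\abs z\le4\omega/3\le1/(3t)$. The bound $\abs{g_P(w)}\le te^{t\abs w}$ now gives $\abs{zg_P(z+\omega)}\le e^{7/12}/3<1$, a contradiction. So Example~\ref{ExFilters}(i) applies.
\end{proof}

The second lemma relates the out-of-sample loss to the in-sample loss for $A$. It uses the splitting of the spectrum from \citep{BLLT,TB}.

\begin{lemma}\label{LemNorm}
There are numbers $\delta,B\ge0$ such that, with probability at least $1-Ce^{-n/C}$, the design has the following properties.
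\begin{enumerate}[(i)]
\item $\norm f^2\le2\sigma^2\,\SNR$.
\item For all $b\in\R^n$,
\[
 \norm{\Sigma^{1/2}(\beta(b)-\beta^*)}^2+\delta^2\norm b^2\thicksim\norm{Ab-f}^2+B^2+\delta^2\norm b^2 .
\]
\item If $u_1,\dots,u_n$ are orthonormal eigenvectors of $A$ with eigenvalues $a_i$, then at least $n/C$ of them satisfy $\norm{\Sigma^{1/2}\beta(u_i)}\gtrsim a_i+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\lfloor c_0n\rfloor$ for a small constant $c_0\in(0,1)$. We may assume $k\ge1$ by enlarging $C$, and $p>k$ by adding zero eigenvalues. The subscripts $H$ and $T$ refer to the first $k$ and to the remaining coordinates. Thus $K=K_H+K_T$ with $K_H=\frac1nZ_H\Sigma_HZ_H^\top$, and $f_T=n^{-1/2}X_T\beta_T^*$. Put
\[
 D=\diag(\lambda_j\wedge\lambda_{k+1}),\qquad\delta^2=\tfrac1n\trace(D^2),\qquad W=\tfrac1nZD^2Z^\top,\qquad B=\norm{\Sigma_T^{1/2}\beta_T^*}.
\]
Note that $\norm D=\lambda_{k+1}\le c_0^{-1/2}\delta$.

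For a unit vector $u\in\R^n$, the coordinates of $Z^\top u$ are independent and sub-Gaussian with unit variance. Bernstein's inequality \citep[Theorem~2.8.2]{Ver} and a union bound over a $\frac14$-net of the sphere with at most $9^n$ points therefore give, for any fixed diagonal matrix $\Lambda$,
\[
 \norm{\tfrac1nZ\Lambda Z^\top-\tfrac1n\trace(\Lambda)I_n}\lesssim\norm\Lambda+n^{-1/2}\norm\Lambda_{HS}
\]
with probability at least $1-2e^{-n}$. Applied to $\Sigma_T$ and to $D^2$, this yields
\begin{equation}\label{EqConc}
 \norm{K_T-\tfrac1n\trace(\Sigma_T)I_n}\lesssim\delta,\qquad\norm W\lesssim\delta^2 .
\end{equation}
Outside an event of probability $Ce^{-n/C}$, Bernstein's inequality also gives (i), $\norm{f_T}^2\le2B^2$ and $\trace(W)\ge n\delta^2/2$. By \citep[Theorem~4.6.1]{Ver}, for small $c_0$ and outside another such event, all singular values of $n^{-1/2}Z_H$ lie in $[\frac12,2]$. We assume that all these bounds hold.

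The smallest eigenvalue of $K_H$ is zero. Weyl's inequality and \eqref{EqConc} hence give $\abs{\omega-\frac1n\trace(\Sigma_T)}\lesssim\delta$, and so $\norm{A-K_H}=\norm{K_T-\omega I_n}\lesssim\delta$. The vector $w=\Sigma^{1/2}(\beta(b)-\beta^*)$ satisfies
\[
 n^{-1/2}Z_Hw_H=(Ab-f)+(K_H-A)b+f_T,\qquad w_T=n^{-1/2}\Sigma_TZ_T^\top b-\Sigma_T^{1/2}\beta_T^* .
\]
Here $\norm{n^{-1/2}\Sigma_TZ_T^\top b}^2\le\scapro b{Wb}\lesssim\delta^2\norm b^2$. The second identity thus gives $\norm{w_T}+\delta\norm b\thicksim B+\delta\norm b$, and the first gives $\norm{w_H}+B+\delta\norm b\thicksim\norm{Ab-f}+B+\delta\norm b$. This proves (ii).

The same argument with $\beta^*$ replaced by zero shows $\norm{\Sigma^{1/2}\beta(u_i)}+\delta\gtrsim a_i+\delta$. The numbers $\scapro{u_i}{Wu_i}$ are at most of order $\delta^2$ and sum to at least $n\delta^2/2$. So at least $n/C$ of them are not smaller than $\delta^2/4$. Since $\norm{\Sigma^{1/2}\beta(u_i)}^2\ge\scapro{u_i}{Wu_i}$, claim (iii) follows.
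\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmOut}]
We work on the event of Lemma~\ref{LemNorm}. By \eqref{Eqg}, $g_P(a_i+\omega)(a_i+\delta)\ge\kappa(t_*\delta\wedge1)$. Keeping only the variance of $\hat\beta^P$ and using (iii), we get
\begin{equation}\label{EqVar}
 \Rout(\hat\beta^P)\ge\frac{\sigma^2}n\sum_{i=1}^ng_P(a_i+\omega)^2\norm{\Sigma^{1/2}\beta(u_i)}^2\gtrsim\kappa^2\sigma^2(t_*\delta\wedge1)^2 .
\end{equation}
If $t_*\delta>1$, the claim follows from $\Rout(0)=\sigma^2\,\SNR$.

Let $t_*\delta\le1$, and put $b^P=g_P(K)v$ and $b^R=g_{R_\tau}(A)v$. By \eqref{Eqg}, Lemma~\ref{LemShift} and the second bound in \eqref{EqPath}, both vectors have norm at most of order $t_*\norm v$. Hence (i) and \eqref{EqVar} give
\[
 \Gamma\coloneqq\delta^2\E[\norm{b^P}^2+\norm{b^R}^2\,|\,X]\lesssim(t_*\delta)^2\sigma^2(1+\SNR)\lesssim\kappa^{-2}(1+\SNR)\Rout(\hat\beta^P).
\]
Further, $Ab^R=(1-R_\tau)v$ and $Ab^P=(1-\tilde P)v$. Proposition~\ref{PropPath} for $\tilde P$ yields, exactly as in the proof of Theorem~\ref{ThmMain},
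\[
 \E[\norm{Ab^R-f}^2\,|\,X]\lesssim\kappa^{-2}\E[\norm{Ab^P-f}^2\,|\,X].
\]
Using (ii) once in each direction, we conclude that
\[
 \Rout(\hat\beta_\tau^{\mathrm{SCR}})\lesssim\kappa^{-2}\big(\E[\norm{Ab^P-f}^2\,|\,X]+B^2+\Gamma\big)\lesssim\kappa^{-2}\big(\Rout(\hat\beta^P)+\Gamma\big).\qedhere
\]
\end{proof}

Since $\tau_{0,\infty}=0$, and since the risk of RR converges to that of $X^+y$ as the penalty vanishes, we obtain a comparison of oracle risks.

\begin{corollary}
With probability at least $1-Ce^{-n/C}$,
\[
 \inf_{t\ge0}\Rout\big(\hat\beta^{\mathrm{SCR}}_{\tau_{t,\infty}}\big)\le C(1+\SNR)\Big(\inf_{t>0}\Rout(\hat\beta^{\mathrm{GF}}_{0,t})\wedge\inf_{\lambda'>0}\Rout(\hat\beta^{\mathrm{RR}}_{\lambda'})\wedge\Rout(X^+y)\Big).
\]
\end{corollary}

In particular, whenever minimum-norm interpolation is benign at bounded signal-to-noise ratio, the shifted CR path contains an estimator that converges at least at the same rate.

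\section{An analytic illustration}\label{SecIll}

We return to the slowly decaying spectra for which the constant of \citep{HRS} is unbounded. Let $\lambda=0$, $\gamma=\beta^*$ and $p=n$, let the noise be Gaussian, and let $A=\Sh=\diag(s_i)$ with $s_i=i^{-\alpha}$ and $\alpha\in(\frac12,1)$. We measure losses in units of $\sigma^2/n$, so that $v=f+\zeta$ with standard Gaussian $\zeta$. The signal is
\[
 f=(\sqrt M,\sqrt M,0,\dots,0)^\top,\qquad M=n^{1-\alpha}/4 .
\]

\begin{proposition}
For large $n$, with constants depending only on $\alpha$, the following holds.
\begin{enumerate}[(i)]
\item CR, stopped at $\tau_{1+2^\alpha,2}\le4$, has risk $\lesssim1$.
\item GF has risk $\gtrsim(\log n)^{1/\alpha}$ at every time.
\item RR has risk $\gtrsim n^{(1-\alpha)/(2\alpha+1)}$ for every penalty.
\item CG has risk $\gtrsim n^{1-\alpha}$ for every data-dependent index $\theta$.
\end{enumerate}
\end{proposition}

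\begin{proof}
For (i), apply Theorem~\ref{ThmMain} to $P(x)=(1-x)(1-2^\alpha x)$ with $t=1+2^\alpha$. On the spectrum, $0\le P(x)\le e^{-tx}$. The filter has no bias, and its variance is at most $t^2\sum_is_i^2\lesssim1$.

With $N_t=\lfloor t^{1/\alpha}\rfloor\wedge n$, the risk of GF at time $t$ is at least $Me^{-2t}+N_t/4$, and that of RR with penalty $1/t$ is at least $M(1+t)^{-2}+N_t/4$. Distinguishing whether $t$ exceeds $\frac14\log M$, respectively $M^{\alpha/(2\alpha+1)}$, gives (ii) and (iii).

For (iv), the inequalities of Markov and Chebyshev show that $\norm{A\zeta}\lesssim1$ and $\sum_{i\ge3}s_i\zeta_i^2\ge4M$ hold with probability at least $1/2$. Consider this event. For $\theta\le1$ the fit $(1-R^\CG_\theta)v$ is a multiple of $Av$. Its first two coordinates lie on a line whose direction tends to $(1,2^{-\alpha})$, so its distance from $f$ is at least of order $\sqrt M$. For $\theta\ge1$ the residual $R_\theta^\CG v$ is orthogonal to $Av$, and $\norm{Av}\le2\sqrt M$. Hence
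\[
 \norm{(1-R_\theta^\CG)v}\ge\frac{\scapro v{Av}}{\norm{Av}}\ge2\sqrt M,
\]
whereas $\norm f=\sqrt{2M}$.
\end{proof}

So the spectral factor in \citep{HRS} reflects a real weakness of CG, which CR does not share. The example also shows that neither GF nor RR dominates CR.

\section{Conclusion}\label{SecConcl}

The instance-wise optimality of Krylov methods carries over from the training error to the prediction risk, at the price of a constant factor in the risk and a factor two in the number of iterations. For this one has to minimise the gradient norm or remove small Ritz values. For conjugate residuals, the reason is that the number of steps governs the cost, the total step size governs the variance, and the residual polynomials are nearly extremal with respect to both.

Our results compare regularisation paths in exact arithmetic. They do not provide a data-driven choice of $t$, and we have not optimised the constants. Out of sample, the iteration count does not include the computation of $\omega$, the constant depends on the signal-to-noise ratio, and for $\omega>0$ sign-changing filters are covered only under condition~(c). We do not know whether the factor two in the number of iterations is necessary, or whether Theorem~\ref{ThmTrunc} has an out-of-sample version. The latter would give a computationally efficient counterpart to the optimality of PCR in \citep{Kim}.

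\end{document}
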